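# Local Granger Causality after Filtering: Sharp Bounds and Band-Pass Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causality within a frequency band is often assessed by passing all channels through one filter and fitting a vector autoregression. The classical invariance of Granger causality under filtering needs infinitely many lags, so it does not say what this procedure measures. We treat every scalar filter and every lag order. Over a class of positive definite analytic spectra, we determine the largest spurious causality up to constants that depend on neither. It is given by the partial autocorrelations of the filter near the fitted lag, and it also bounds the departure from a multiple of the unfiltered measure. Hence any limit of such procedures that vanishes under non-causality is a multiple of the broadband measure. For ideal band-pass filters we find the limits of the two-regression measure along even and odd orders, and show that the causal direction can be exactly reversed. For two scalar series and a shrinking band, this measure tends to zero at even orders. At odd orders it tends to the lagged linear dependence, which is the same in both directions. For Gaussian locally stationary data, we bound the error of the kernel estimator simultaneously over all finite filters and orders up to a growing total length.

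**Keywords:** local Granger causality, band-pass filter, spurious causality, partial autocorrelation, locally stationary processes.

## 1 Introduction

Whether one signal drives another, and in which frequency band, is a recurring question in neuroscience, physiology and economics. Granger (1969) made the first half of the question precise through prediction. Geweke (1982) and Hosoya (1991) gave measures of the effect with frequency-domain representations. Liu, Taniguchi and Ombao (2021) localized Hosoya's measure in time, by fitting a parametric model to a locally stationary process on a short window. They left a frequency-specific version for future work. The counterpart of a time window is a band-pass filter, and the corresponding procedure is familiar from electroencephalography (EEG): all channels are filtered to a band, and a vector autoregression (VAR) is fitted to the output. This paper determines what that procedure measures.

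The existing theory is mainly about invariance. With infinitely many lags, a common invertible filter leaves Granger causality unchanged; see Geweke (1982), Barnett and Seth (2011), Solo (2015) and Anderson, Deistler and Dufour (2019). Barnett and Seth concluded that such a filter cannot isolate a band. They recommended integrating the spectral measure of the unfiltered data instead, and Gutknecht and Barnett (2023) derived the corresponding null distribution.

At finite order the results do change. Florin et al. (2010) documented this by simulation, and Barnett and Seth (2011) attributed it to the larger model order that filtered data require. Elvira (2026) lists filtering and truncation among the main failure modes of VAR-based analysis. Standard truncation bounds, such as that of Baxter (1962), need a spectrum bounded away from zero, and a selective filter destroys this property. These results leave open whether a filter that is sharp relative to the fitted order could give a valid band-specific measure.

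We show that it cannot. Let $\alpha_j$ be the partial autocorrelations of filtered white noise, with $\alpha_0=-1$. Consider positive definite spectra whose Fourier and autoregressive coefficients decay at a geometric rate $r$. Theorem 3.1 shows that the largest spurious causality at order $q$ is of exact order
$$(1-\alpha_q^2)\max_{j\ge0}r^{2|j-q|}\alpha_j^2,$$
uniformly in the filter and in $q$. On the square-root scale, the same quantity bounds the distance to $1-\alpha_q^2$ times the unfiltered measure. Apart from rescaling, a filter therefore changes the measure by no more than a multiple of the artifact it can create. Corollary 3.3 deduces that the only valid limits are multiples of the broadband measure. This holds both for Geweke's measure and for the measure of Liu et al. (2021).

We then identify what is obtained instead. After an ideal band-pass filter, spurious causality persists at arbitrarily high orders unless the regression of the source on the target is constant on the band. In a narrow band, the two-regression measure for two scalar series alternates with the parity of $q$. Its two limits are zero and the lagged linear dependence of Pascual-Marqui (2007), and neither carries a direction.

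The proofs rest on orthogonal polynomials on the unit circle, for which we follow Szegő (1975) and Simon (2005). Whitening the filter by the Levinson recursion turns the filtered data into a well-conditioned process indexed by the lag. Causality at order $q$ becomes causality of this process at a single time. The basis used is that of Cantero, Moral and Velázquez (2003). Passing to local limits of its coefficients follows Last and Simon (2006), and oscillation in the degree for weights on several arcs goes back to Widom (1969). To our knowledge, the resulting statements about causality are new.

Section 2 defines the filtered measures and derives two representations. Section 3 states the main results. Section 4 evaluates an exactly solvable model in EEG bands, and Section 5 concludes. Proofs for Section 3 are in Appendix A, and three auxiliary lemmas are in Appendix B.

### 1.1 Notations

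We write $z=e^{-\mathrm i\lambda}$ and identify $z$ with the lag operator $L$. For a matrix, $|A|$ is the operator norm and $A^*$ the conjugate transpose; $\mathrm{Re}$ and $\mathrm{Im}$ act entrywise. For $c=\sum_kc_kz^k$ and $0<r<1$, put
$$\|c\|_r=\sum_kr^{-|k|}|c_k|,\qquad \|c\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{tr}(cc^*)\,d\lambda .$$
The first norm is submultiplicative. Conditional variances are error covariances of linear prediction. The relation $x\asymp y$ means $cy\le x\le Cy$ for positive constants $c,C$.

## 2 Local Granger Causality after Filtering

Consider a locally stationary process (Dahlhaus, 2000) of dimension $p=m+M$, split into a target $X^{(1)}\in\mathbb R^m$ and a source $X^{(2)}\in\mathbb R^M$. Fix a rescaled time $u$, let $X_t$ be the stationary approximation at $u$, and put
$$f=\sum_k\Gamma_kz^k,\qquad \Gamma_k=EX_{t+k}X_t^\top .$$
We call $f$ a *spectrum* if $\sum_k|\Gamma_k|<\infty$ and $K^{-1}I\le f\le KI$ for some $K$. Until Section 3.3 only $f$ matters, so stationary processes are included.

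Let $f=h\Sigma h^*$ be the Wold factorization with $h(0)=I$, and let $a=h^{-1}$. A superscript $[1]$ marks the corresponding object for $f_{11}$. With $\tilde\Sigma=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$, Geweke's measure and the local Granger causality of Liu et al. (2021) are
$$F(f)=\log\frac{\det\Sigma^{[1]}}{\det\Sigma_{11}},\qquad
\mathrm{GC}(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{FGC}\,d\lambda,$$
where
$$\mathrm{FGC}=\log\frac{\det f_{11}}{\det(f_{11}-h_{12}\tilde\Sigma h_{12}^*)} .$$
The matrix in the last denominator equals $\tilde h\Sigma_{11}\tilde h^*$, with $\tilde h=h_{11}+h_{12}\Sigma_{21}\Sigma_{11}^{-1}$. Jensen's formula therefore gives $\mathrm{GC}\le F$. Both measures vanish exactly when $h_{12}=0$, or equivalently when $f_{21}f_{11}^{-1}$ has no negative powers of $z$ (Sims, 1972).

A *filter* is a scalar function $g$ with real Fourier coefficients and $\|g\|_2=1$. It need not be causal or invertible. Put $Z_t=g(L)X_t$. For $q\ge1$, the two-regression measure is
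$$F_q(f,g)=\log\frac{\det\mathrm{var}(Z_t^{(1)}\mid Z^{(1)}_{t-1},\dots,Z^{(1)}_{t-q})}{\det\mathrm{var}(Z_t^{(1)}\mid Z_{t-1},\dots,Z_{t-q})}. \tag{2.1}$$
The plug-in measure $G_q(f,g)$ is the value of $\mathrm{GC}$ at the VAR($q$) model that minimizes the Whittle divergence from $|g|^2f$. This is the population target of Liu et al. (2021) when their parametric family is VAR($q$). The fitted model is the Yule–Walker solution, which is stable and reproduces the autocovariances of $Z$ up to lag $q$ (Whittle, 1963).

Let $d\mu=|g|^2d\lambda/2\pi$, $\langle x,y\rangle=\int xy^*d\mu$ and $\|x\|^2=\mathrm{tr}\langle x,x\rangle$. Write $\mathcal P[i,j]$ for the span of $z^i,\dots,z^j$. Let $\varphi_j$ be the orthonormal polynomials of $\mu$, and put $e_j(z)=z^j\varphi_j(1/z)$. Then $e_j$ spans $\mathcal P[0,j]\ominus\mathcal P[1,j]$ and has no zeros in the closed unit disc. The partial autocorrelations of the filter are
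$$\alpha_0=-1,\qquad \alpha_j=\langle e_{j-1},z\varphi_{j-1}\rangle\in(-1,1)\quad(j\ge1).$$
With $\rho_j=(1-\alpha_j^2)^{1/2}$, the Levinson recursion takes the forms
$$z\varphi_{j-1}=\alpha_je_{j-1}+\rho_j\varphi_j,\qquad
e_{j-1}=\alpha_jz\varphi_{j-1}+\rho_je_j,\qquad
e_j=\rho_je_{j-1}-\alpha_j\varphi_j. \tag{2.2}$$
In particular $\langle e_j,\varphi_j\rangle=-\alpha_j$ for all $j\ge0$. For $j\le k$, put $\varrho_{j,k}=\prod_{j<i\le k}\rho_i$. Iteration of the last identity and reflection give
$$\mathrm{Proj}_{\mathcal P[0,j]}\,e_k=\varrho_{j,k}e_j,\qquad
\mathrm{Proj}_{\mathcal P[k-j,k]}\,\varphi_k=\varrho_{j,k}z^{k-j}\varphi_j. \tag{2.3}$$

Fix $q$. Put $e=e_q$, and let $\Pi=\Pi_q$ be the entrywise projection onto $\mathcal P[1,q]$. Let $P$ be the matrix polynomial such that $P-eI$ has entries in $\mathcal P[1,q]$ and $\Pi(Pf)=0$. Put $S=\langle Pf,P\rangle$. The fitted autoregressive operator is then $P/e(0)$, and its error covariance is $S/e(0)^2$. Finally, let $D=(P^{[1]},0)-(P_{11},P_{12})$.

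**Proposition 2.1.** *If $K^{-1}I\le f\le KI$, then $K^{-1}I\le S\le KI$ and*
$$F_q=\log\det\big(I+S_{11}^{-1}\langle Df,D\rangle\big),\qquad
\sqrt{F_q}\asymp\|\Pi(P^{[1]}f_{12})\|\asymp\|P_{12}\|. \tag{2.4}$$
*The constants depend only on $K$ and $p$.*

*Proof.* On matrices with entries in $\mathcal P[1,q]$, the operator $\mathcal TQ=\Pi(Qf)$ is self-adjoint with spectrum in $[K^{-1},K]$. Optimality of $P$ gives $S\le\langle ef,eI\rangle\le KI$. Also $S\ge K^{-1}\langle P,P\rangle\ge K^{-1}I$. The same bounds hold for $S^{[1]}$.

The entries of $D$ lie in $\mathcal P[1,q]$, so $S^{[1]}=S_{11}+\langle Df,D\rangle$. This proves the identity and $\sqrt{F_q}\asymp\|D\|$. Since $\mathcal TD=(0,\Pi(P^{[1]}f_{12}))$, the first equivalence follows. Write $D=(D_1,-P_{12})$. The first block of $\mathcal TD$ gives $\Pi(D_1f_{11})=\Pi(P_{12}f_{21})$, and hence $\|D_1\|\le K^2\|P_{12}\|$. ∎

The second representation expresses $F_q$ as causality at a single time. For $\mathbf x\in[-1,1]^{\mathbb Z}$, let
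$$\Theta(x_j)=\begin{pmatrix}x_j&\sqrt{1-x_j^2}\\ \sqrt{1-x_j^2}&-x_j\end{pmatrix}$$
act on the coordinates $(j-1,j)$ of $\ell^2(\mathbb Z)$. Let $J_0$ and $J_1$ be the direct sums of these blocks over even and odd $j$, and put $U=J_0J_1$. Let $(W_j)_{j\in\mathbb Z}$ be a $p$-variate process with covariance operator $\sum_kU^k\otimes\Gamma_k$, and define
$$\Phi_f(\mathbf x)=\log\frac{\det\mathrm{var}(W_0^{(1)}\mid W_j^{(1)},\,j<0)}{\det\mathrm{var}(W_0^{(1)}\mid W_j,\,j<0)} .$$

**Proposition 2.2.** *For every spectrum $f$, the function $\Phi_f$ is continuous in the product topology. Moreover, $F_q(f,g)=\Phi_f(\mathbf x)$ whenever $x_j=\alpha_{q+j}$ for all $j\ge-q$.*

*Proof.* The matrix $U$ is orthogonal and banded, with entries continuous in $\mathbf x$. Hence the covariance operator lies between $K^{-1}$ and $K$ and is strongly continuous in $\mathbf x$. The inverse of its compression to $j\le0$ is then strongly continuous too. The $(0,0)$ block of this inverse is $\mathrm{var}(W_0\mid W_j,j<0)^{-1}$. The same argument applies to $f_{11}$, which proves continuity.

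For $j\ge-q$ put
$$\chi_j=z^{-j/2}e_{q+j}\quad(j\text{ even}),\qquad \chi_j=z^{(1-j)/2}\varphi_{q+j}\quad(j\text{ odd}).$$
These functions form an orthonormal basis of $L^2(\mu)$. We have $\chi_0=e$, and the $\chi_j$ with $j<0$ span $\mathcal P[1,q]$. By (2.2), the reflections $y\mapsto z^qy(1/z)$ and $y\mapsto z^{q+1}y(1/z)$ have matrices $J_0$ and $J_1$ in this basis. The coordinates below $-q$ decouple because $x_{-q}=-1$. Thus multiplication by $z$ has matrix $J_1J_0=U^\top$, and the variables $W_j=\chi_j(L)Z_t$ have the stated covariance. ∎

Write $\Phi_f(x',x'')$ when $x_j=x'$ for even $j$ and $x_j=x''$ for odd $j$. In this case the pairs $(W_{2k},W_{2k+1})$ are stationary, with spectrum $\sum_k\mathcal U(\zeta)^k\otimes\Gamma_k$, where
$$\mathcal U(\zeta)=\begin{pmatrix}-x'&\zeta\sqrt{1-x'^2}\\ \bar\zeta\sqrt{1-x'^2}&x'\end{pmatrix}\Theta(x''),\qquad \zeta=e^{-\mathrm i\theta}.$$
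So $\Phi_f(x',x'')$ is computed from two ordinary spectral factorizations. The eigenvalues of $\mathcal U$ are $e^{\pm\mathrm i\lambda}$, with
$$\cos\lambda=-x'x''+\sqrt{(1-x'^2)(1-x''^2)}\,\cos\theta. \tag{2.5}$$

## 3 Main Results

### 3.1 Sharp bounds for arbitrary filters

**Assumption 3.1.** Fix $0<r<1$ and $K\ge8$. The class $\mathcal F$ consists of the spectra with
$$f\ge K^{-1}I,\qquad \|f\|_r\le K,\qquad \|a\|_r\le K,\qquad \|a^{[1]}\|_r\le K .$$
Its non-causal subclass is $\mathcal F_0=\{f\in\mathcal F:F(f)=0\}$.

Every stable and invertible VARMA spectrum belongs to $\mathcal F$ for some $r$ and $K$. Define
$$\Delta=\Delta(g,q)=\max_{j\ge0}r^{|j-q|}|\alpha_j| .$$

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $r,K,p$, such that for every filter $g$ and every $q\ge1$,*
$$c\,\rho_q\Delta\;\le\;\sup_{f\in\mathcal F_0}\sqrt{F_q(f,g)}\;\le\;\sup_{f\in\mathcal F}\Big|\sqrt{F_q(f,g)}-\rho_q\sqrt{F(f)}\Big|\;\le\;C\rho_q\Delta .$$

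No lower bound on the gain of the filter is needed. The next result transfers the first supremum to the plug-in measure.

**Theorem 3.2.** *There is $c=c(r,K,p)>0$ such that $cF_q\le G_q\le F_q$ for all $f\in\mathcal F$, all filters and all orders. If $f\in\mathcal F$ and $\Delta(g_n,q_n)\to0$, then $G_{q_n}(f,g_n)\to\mathrm{GC}(f)$. Moreover, the function $\mathrm{FGC}$ of the fitted model converges in $L^1[-\pi,\pi]$ to that of $f$.*

**Corollary 3.3.** *Let $g_n$ be any filters, $q_n$ any orders and $\kappa_n$ any positive constants. Suppose that $\kappa_nF_{q_n}(f,g_n)$ has a finite limit $\Lambda(f)$ for every $f\in\mathcal F$, and that $\Lambda=0$ on $\mathcal F_0$. Then $\Lambda=\kappa F$ for a constant $\kappa\ge0$. The same holds with $G_{q_n}$ and $\mathrm{GC}$ in place of $F_{q_n}$ and $F$.*

A limit of filtered measures is therefore identically zero, or proportional to the broadband measure, or positive for some non-causal process. For a fixed filter we obtain the exact scope of the invariance principle.

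**Corollary 3.4.** *Fix a filter $g$ and let $q\to\infty$.*

(i) *$F_q(f,g)\to F(f)$ for all $f\in\mathcal F$ if and only if $\alpha_j\to0$. This holds whenever $g\ne0$ almost everywhere, even if $\log|g|$ is not integrable.*

(ii) *If $g$ is rational, with no pole and at least one zero on the unit circle, then $\sup_{\mathcal F_0}F_q\asymp\sup_{\mathcal F_0}G_q\asymp q^{-2}$. The constants may depend on $g$.*

Part (ii) covers digital Butterworth, Chebyshev and notch filters with zeros on the circle. Without filtering, Theorem 3.1 gives the order $r^{2q}$.

### 3.2 Band-pass filters

Let $0<\omega<\pi$ and $0<\delta<\min(\omega,\pi-\omega)$, and put
$$E=\{\lambda:\ \omega-\delta\le|\lambda|\le\omega+\delta\}.$$
A filter that vanishes off $E$ produces a perfectly predictable process. Both determinants in (2.1) then tend to zero, but their ratio has limits.

**Theorem 3.5.** *Let $f$ be a spectrum. Suppose $g=0$ off $E$ and $g\ne0$ almost everywhere on $E$.*

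(i) *As $k\to\infty$,*
$$F_{2k}\to\Phi_f(-\cos\delta,\cos\omega),\qquad F_{2k+1}\to\Phi_f(\cos\omega,-\cos\delta).$$

(ii) *Both limits are zero if and only if $f_{21}f_{11}^{-1}$ is constant on $E$. In that case $F_q=0$ for every $q$.*

The limits do not depend on the shape of the filter within the band. For $f\in\mathcal F$, analyticity shows that the condition in (ii) forces $X_t^{(2)}=BX_t^{(1)}+V_t$, with a constant matrix $B$ and with $V$ uncorrelated with $X^{(1)}$ at all lags. Every other non-causal process in $\mathcal F$ has $\limsup F_q>0$, and $\limsup G_q>0$ by Theorem 3.2.

**Example 1 (reversal of direction).** Let $m=M=1$. Take a smooth $\eta\ge0$, not identically zero, with compact support in $(\cos(\omega-\delta),1)$. For $|z|<1$ put
$$\beta(z)=1+\epsilon\int\frac{2z\,\eta(s)}{1-2sz+z^2}\,ds .$$
The Taylor coefficients of the integral are $2\int_0^\pi\eta(\cos\theta)\sin(n\theta)\,d\theta$, which decay faster than any power of $n$. Choose $\epsilon>0$ so that $|\beta-1|\le1/2$. On $E$ we have $\beta=1+\epsilon\int\eta(s)(\cos\lambda-s)^{-1}ds$, which is real and not constant.

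Let $X^{(1)}$ be unit white noise and $X^{(2)}=\beta(L)X^{(1)}+V$, where $V$ is independent of $X^{(1)}$ with spectrum $1-|\beta-1|^2$. Then $f_{21}/f_{11}=\beta$, so series 2 does not cause series 1. The ratio $f_{12}/f_{22}=\bar\beta/(2\,\mathrm{Re}\,\beta)$ equals $1/2$ on $E$ but not everywhere. It cannot extend analytically to the disc, so series 1 does cause series 2. After filtering, Theorem 3.5 gives zero causality from 1 to 2 at every order, and a positive upper limit from 2 to 1.

For the narrow-band limit, put $\mathcal N(f)=\{\mathrm{Re}(f^{-1})\}^{-1}$, evaluated at $\lambda=\omega$.

**Theorem 3.6.** *Fix a spectrum $f$ and $\omega\in(0,\pi)$. As $\delta\to0$, uniformly over all filters vanishing off $E$ and over all orders of the given parity,*
$$F_q\to0\quad(q\text{ even}),\qquad F_q\to\log\frac{\det\mathcal N(f_{11})}{\det\mathcal N(f)_{11}}\quad(q\text{ odd}).$$
*Both limits are invariant under time reversal. If $m=M=1$ and $\gamma=f_{12}/\sqrt{f_{11}f_{22}}$ is the coherency at $\omega$, the odd limit in either direction is*
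$$\log\frac{1-(\mathrm{Re}\,\gamma)^2}{1-|\gamma|^2}. \tag{3.1}$$

Expression (3.1) is the lagged linear dependence introduced by Pascual-Marqui (2007, equation 27) as an undirected measure.

**Remark 1.** Fix a filter as in Theorem 3.5 and add a measure of mass $\varepsilon$ to $\mu$, representing stop-band leakage. By (2.2), $|\varphi_j|\le\prod_{i\le j}(2/\rho_i)$ on the circle, and the $\rho_i$ are bounded below by (A.9). Lemma B.2 then shows that $\sqrt{F_q}$ changes by at most $C^q\varepsilon$. Ideal filters thus describe leaky ones up to orders proportional to $\log(1/\varepsilon)$.

### 3.3 Estimation and testing

Let $g$ be a polynomial filter of degree $\ell$, applied to the observations $X_{1,T},\dots,X_{T,T}$. Take weights $k_t$ that are proportional to $\mathsf K((t/T-u)/b_T)$ and sum to one. Define $\hat F_q(u,g)$ by (2.1), using the residual covariance matrices of weighted least squares.

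**Assumption 3.2.**

(i) $X_{t,T}=\sum_jA_{t,T}(j)\epsilon_{t-j}$, with independent $N(0,I_p)$ innovations. For a summable sequence $c_j$ and all $v\in[0,1]$,
$$|A(v,j)|\le c_j,\qquad |A_{t,T}(j)-A(v,j)|\le c_j\,(|t/T-v|+T^{-1}).$$

(ii) The point $u\in(0,1)$ is fixed. With $A(u,z)=\sum_jA(u,j)z^j$, the spectrum $f=A(u,z)A(u,z)^*$ is positive definite.

(iii) The kernel $\mathsf K$ is a Lipschitz probability density supported in $[-1,1]$. Also $b_T\to0$ and $Tb_T\to\infty$.

**Theorem 3.7.** *Under Assumption 3.2, if $2\le n\le(Tb_T)^{2/3}$, then*
$$\sup_{g,q:\ \ell+q\le n}\Big|\sqrt{\hat F_q(u,g)}-\sqrt{F_q(f,g)}\Big|=O_P\Big(\sqrt{\frac{n\log n}{Tb_T}}+b_T\Big).$$
*For stationary Gaussian processes, the term $b_T$ can be omitted and the bound is uniform over $f\in\mathcal F$.*

The supremum allows data-dependent filters and orders. The condition number of the filtered regressors does not enter the bound.

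**Corollary 3.8.** *Let Assumption 3.2(iii) hold, and fix a polynomial filter with a zero on the unit circle. Let $q\to\infty$ with $q^3\log q=o(Tb_T)$. Consider a test that rejects when $Tb_T\hat F_q$ exceeds a critical value of order $O(q)$, as the chi-squared test does. Its maximal rejection probability over stationary Gaussian processes with $f\in\mathcal F_0$ tends to one.*

Up to the logarithm, this is the range of orders used in the classical theory of long autoregressions (Lewis and Reinsel, 1985).

## 4 Numerical Illustration

Let $X_t^{(2)}=X_{t-1}^{(1)}+V_t$, where $X^{(1)}$ and $V$ are independent unit white noises. Without filtering, the causality is $\log2$ from 1 to 2 and zero from 2 to 1.

Let $N=g(L)V$, and let $v_j=\rho_j^2v_{j-1}$ be the order-$j$ prediction variance of filtered white noise. The full set of regressors is equivalent to
$$Z^{(1)}_{t-1},\dots,Z^{(1)}_{t-q},\qquad N_{t-1},\dots,N_{t-q+1},\qquad Z^{(1)}_{t-q-1}+N_{t-q}.$$
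The residual of the last regressor on the others has variance $v_q+v_{q-1}$. Its covariances with $Z_t^{(1)}$ and $N_t$ are $\alpha_{q+1}v_q$ and $\alpha_qv_{q-1}$. The restricted prediction variances of the two series are $v_q$ and $2v_q$. Hence, for every filter and order,
$$F_q^{1\to2}=\log(1+\rho_q^2),\qquad
F_q^{2\to1}=-\log\Big(1-\frac{\alpha_{q+1}^2\rho_q^2}{1+\rho_q^2}\Big).$$

Table 1 evaluates these formulas for ideal filters at 100 Hz, the sampling rate of the EEG data in Liu et al. (2021). It uses the limits $\alpha_{2k}\to-\cos\delta$ and $\alpha_{2k+1}\to\cos\omega$ from (A.9). No simulation is involved.

**Table 1.** Limits of $F_q$ as $q\to\infty$.

| Band | True direction, odd $q$ | False direction, odd $q$ | True direction, even $q$ | False direction, even $q$ |
|---|---|---|---|---|
| No filter | 0.693 | 0 | 0.693 | 0 |
| 4–8 Hz | 0.127 | 0.125 | 0.016 | 0.013 |
| 8–12 Hz | 0.297 | 0.291 | 0.016 | 0.010 |
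| 13–30 Hz | 0.669 | 0.448 | 0.230 | 0.010 |

In the 8–12 Hz band, the false direction reaches 98% of the true one at odd orders. One more lag divides the true value by about nineteen.

## 5 Conclusion

Granger causality can be localized in time by a window. Over the class $\mathcal F$, it cannot be localized in frequency by a common filter followed by a VAR fit, whatever the filter and the order. Ideal band-pass filtering instead yields a parity-dependent quantity that can point in the wrong direction. These findings support the advice of Barnett and Seth (2011) to fit the broadband data and restrict the spectral measure afterwards.

The results do not cover different filters on different channels, or state-space fits. The explicit limits in Section 3.2 are for $F_q$; for $G_q$ we have proved comparability up to constants. The exact order at which the test of Corollary 3.8 regains its level remains open.

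## Appendix A Proofs

### A.1 Proof of Theorem 3.1

Constants depend only on $r,K,p$. Note that $r^q\le\Delta\le1$, because $\alpha_0=-1$.

*Step 1: an approximate shift.* Put $\psi_i=z^ie_{q-i}$ for integers $i\le q$, and $\psi_i=0$ for $i>q$. For $i\le q$, $\psi_i$ spans $\mathcal P[i,q]\ominus\mathcal P[i+1,q]$, so these vectors are orthonormal. We have $\psi_0=e$ and $\Pi\psi_i=1_{\{i\ge1\}}\psi_i$.

For $i<q$, (2.2) gives
$$\|z\psi_i-\psi_{i+1}\|^2=2-2\rho_{q-i}\le2\alpha_{q-i}^2 .$$
For $i=q$ the left side is $1=\alpha_0^2$, and for $i>q$ it is zero. Summing a geometric series,
$$\|z^n\psi_i-\psi_{i+n}\|\le C\Delta\,r^{-\max(|i|,|i+n|)}\qquad(i,n\in\mathbb Z). \tag{A.1}$$
For $y=\sum_iy_iz^i$ put $\mathcal Jy=\sum_iy_i\psi_i$. Then
$$\|ey-\mathcal Jy\|\le C\Delta\|y\|_r. \tag{A.2}$$

*Step 2: comparison with the unfiltered measure.* The function $af=\Sigma h^*$ has no positive powers, so $\Pi\mathcal J(af)=0$. Applying (A.2) to $a$ and to $af$ gives $\|\Pi((\mathcal Ja)f)\|\le C\Delta$. The entries of $P-\mathcal Ja$ lie in $\mathcal P[1,q]$, and $\mathcal T(P-\mathcal Ja)=-\Pi((\mathcal Ja)f)$. Since $afa^*=\Sigma$, it follows that
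$$\|P-\mathcal Ja\|+\|P-ea\|+|S-\Sigma|\le C\Delta. \tag{A.3}$$
The same holds for $f_{11}$. Hence $\|D-ed\|\le C\Delta$, where $d=(a^{[1]},0)-(a_{11},a_{12})$.

Put $Y_q=S_{11}^{-1/2}Dh\Sigma^{1/2}$ and $Y=\Sigma_{11}^{-1/2}dh\Sigma^{1/2}$. By (2.4) and its analogue for the infinite unfiltered past,
$$F_q=\log\det(I+\langle Y_q,Y_q\rangle),\qquad F=\log\det\Big(I+\sum_iY_{(i)}Y_{(i)}^\top\Big),$$
where $Y_{(i)}$ are the Fourier coefficients of $Y$. Since $h=fa^*\Sigma^{-1}$, we have $\|Y\|_r\le C$. Thus (A.2) and (A.3) give $\|Y_q-\mathcal JY\|\le C\Delta$.

The Gram matrix of $\mathcal JY$ equals that of the truncation $\sum_{i\le q}Y_{(i)}z^i$ in $L^2(d\lambda/2\pi)$. This truncation is within $Cr^q\le C\Delta$ of $Y$. Two applications of Lemma B.1 give
$$|\sqrt{F_q}-\sqrt F|\le C\Delta. \tag{A.4}$$

*Step 3: the factor $\rho_q$.* The spaces $\mathcal P[1,q]$ and $z\mathcal P[1,q]$ arise from $\mathcal P[2,q]$ by adjoining the unit vectors $ze_{q-1}$ and $z^2\varphi_{q-1}$. Both vectors are orthogonal to $\mathcal P[2,q]$, and their inner product is $\alpha_q$. Therefore $\Pi-z\Pi z^{-1}$ has norm $\rho_q$.

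As $\Pi e=0$, we get $\|\Pi(z^ne)\|\le|n|\rho_q$, and so $\|\Pi(ef)\|\le C\rho_q$. Since $P-eI=-\mathcal T^{-1}\Pi(ef)$, (2.4) yields
$$F_q\le C\rho_q^2. \tag{A.5}$$
If $|\alpha_q|\le1/2$, the upper bound of the theorem follows from (A.4), $\rho_q\ge1/2$ and $1-\rho_q\le\Delta$. Otherwise $\Delta>1/2$, and it follows from (A.5) and $F\le C$. The middle inequality of the theorem is immediate.

*Step 4: mixed moments.* Put $\tilde e=z\varphi_q$, which is orthogonal to $\mathcal P[1,q]$, and let $\tau_n=\langle z^ne,\tilde e\rangle$. We claim that
$$\begin{aligned}
|\tau_{-n}-\alpha_{q+1+n}|&\le2\sum_{0\le i<n}\alpha_{q+1+i}^2&&(n\ge0),\\
|\tau_{n+1}+\alpha_{q-n}|&\le2\sum_{0\le i<n}\alpha_{q-i}^2&&(0\le n\le q).
\end{aligned}\tag{A.6}$$
For the first inequality, let $\varrho=\varrho_{q,q+n}$. By (2.3),
$$e_q=\varrho e_{q+n}+x,\qquad z^{n+1}\varphi_q=\varrho z\varphi_{q+n}+y,$$
where $x,y\in\mathcal P[1,q+n]$ have squared norm $1-\varrho^2$. The cross terms vanish, so $\tau_{-n}=\varrho^2\alpha_{q+n+1}+\langle x,y\rangle$.

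For the second, let $\varrho=\varrho_{q-n,q}$. Then
$$z^ne_q=\varrho z^ne_{q-n}+x,\qquad \varphi_q=\varrho z^n\varphi_{q-n}+y,$$
where $x,y\perp\mathcal P[n,q]$ have squared norm $1-\varrho^2$. Hence $\tau_{n+1}=-\varrho^2\alpha_{q-n}+\langle x,y\rangle$. In both cases the error is at most $2(1-\varrho^2)$, which proves (A.6).

Lemma B.3, applied to each line of (A.6), gives
$$\max_{n\in\mathbb Z}r^{|n|}|\tau_n|\ge c_1\Delta,\qquad c_1=c_1(r)>0. \tag{A.7}$$
We also have $|\langle\psi_i,\tilde e\rangle|\le C\Delta r^{-|i|}$ for all $i$. For $i\ge1$ the left side is zero, and for $i\le0$ the bound follows from (A.1) and (A.6).

*Step 5: non-causal test spectra.* It suffices to take $m=M=1$, since independent white components can be appended. Let $X^{(1)}$ have spectrum $w$. Let $X^{(2)}=\beta(L)X^{(1)}+V$, with $V$ an independent unit white noise. For $N\ge1$ and $s=z^N+z^{-N}$, we use
$$\text{(a)}\ \ w=1,\ \ \beta=r^Nz^N;\qquad\qquad\text{(b)}\ \ w=1+\epsilon r^Ns,\ \ \beta=rz .$$
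Here $0<\epsilon\le1/4$ will depend only on $r,K,p$.

In both cases $\|w-1\|_r\le1/2$ and $\|\beta\|_r=1$. The function $-\log a^{[1]}$ is the part of $\log w$ with positive powers, so $\|a^{[1]}\|_r\le2$. Also
$$a=\begin{pmatrix}a^{[1]}&0\\-\beta&1\end{pmatrix},\qquad \|a\|_r\le4,\qquad\|f\|_r\le7,\qquad f\ge I/4 .$$
Thus all these spectra lie in $\mathcal F_0$. Let $\sigma$ be the supremum of $\sqrt{F_q}/\rho_q$ over them.

By (2.2), $z\cdot z\varphi_{q-1}=\alpha_qze_{q-1}+\rho_q\tilde e$. Both $z\varphi_{q-1}$ and $ze_{q-1}$ are unit vectors in $\mathcal P[1,q]$. So for every $x$,
$$\rho_q|\langle x,\tilde e\rangle|\le\|\Pi(\bar zx)\|+\|\Pi x\|. \tag{A.8}$$
In case (a), $P^{[1]}=e$, and (2.4) gives $r^N\|\Pi(\bar z^Ne)\|\le C\rho_q\sigma$. Taking $x=\bar z^ne$ in (A.8) yields
$$r^n|\tau_{-n}|\le C\sigma\qquad(n\ge0).$$

In case (b), take $x=P^{[1]}w$. Then $\Pi x=0$ and $r\,\Pi(\bar zx)=\Pi(P^{[1]}f_{12})$, so $|\langle x,\tilde e\rangle|\le C\sigma$. The Neumann series $P^{[1]}=\sum_{k\ge0}(-\epsilon r^N\Pi s)^ke$ gives
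$$\langle x,\tilde e\rangle=\tau_0+\epsilon r^N(\tau_N+\tau_{-N})-\sum_{k\ge2}(-\epsilon r^N)^k\langle s(\Pi s)^{k-1}e,\tilde e\rangle .$$
The vector $s(\Pi s)^{k-1}e$ is a sum of $2^k$ terms $z^{\pm N}\Pi\cdots\Pi z^{\pm N}\psi_0$. By (A.1), each term lies within
$$C\Delta\sum_{l\le k}r^{-lN}\le C\Delta r^{-kN}$$
of either zero or some $\psi_i$ with $|i|\le kN$. By the last bound of Step 4, the sum over $k\ge2$ is therefore at most $C\Delta\sum_{k\ge2}(2\epsilon)^k\le C\epsilon^2\Delta$.

Combining the two cases,
$$r^{|n|}|\tau_n|\le C\sigma/\epsilon+C\epsilon\Delta\qquad(n\in\mathbb Z),$$
with $C$ independent of $\epsilon$. Choose $\epsilon$ so that $C\epsilon\le c_1/2$. Then (A.7) gives $\sigma\ge c\Delta$. ∎

We record one consequence of this proof. Since $|\tau_n|\le1$, a maximizer $n$ in (A.7) satisfies $r^{|n|}\ge c_1\Delta$, and only test spectra with $N\le|n|+1$ are needed for it. So, for each $\eta>0$, one finite subset of $\mathcal F_0$ gives the lower bound for all $(g,q)$ with $\Delta\ge\eta$.

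### A.2 Proof of Theorem 3.2

The fitted model reproduces the autocovariances up to lag $q$. Its full prediction error is thus the one in (2.1), and its restricted error is no larger than the one in (2.1). Hence $G_q\le F_q$.

Put $R=P/e$ and $H=R^{-1}$. Both are analytic on the closed disc, and $R(0)=I$. The fitted spectrum is $|e|^{-2}HSH^*$, and the scalar factor cancels in $\mathrm{FGC}$. We first show that
$$|R|+|H|\le C$$
on the circle, by a matrix version of Korous's comparison argument (Szegő, 1975, Section 7.1).

Consider the inner product $\langle xf,y\rangle$. Let $Q_j$ be orthonormal matrix polynomials spanning $\mathcal P[1,q]$, and put $\mathcal K(\zeta,z)=\sum_jQ_j(\zeta)^*Q_j(z)$. Let $\hat P=S^{-1/2}P$, and let $\hat B$ be the orthonormal polynomial of degree $q$ orthogonal to $\mathcal P[0,q-1]$. Computing the kernel of $\mathcal P[0,q]$ in two ways gives, on the circle,
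$$\hat P(\zeta)^*\hat P(z)+\mathcal K(\zeta,z)=\hat B(\zeta)^*\hat B(z)+\zeta\bar z\,\mathcal K(\zeta,z).$$
Taking $\zeta=z$ shows that $\hat P^*\hat P=\hat B^*\hat B$. Hence, for every vector $v$,
$$|\mathcal K(\zeta,z)v|\le\frac{2|\hat P(\zeta)|\,|\hat P(z)v|}{|\zeta-z|}.$$
The projection of $eI$ onto $\mathcal P[1,q]$ in this inner product is $eI-P$. Since also $\Pi e=0$,
$$e(z)I-P(z)=\int e(\zeta)\{f(\zeta)-f(z)\}\mathcal K(\zeta,z)\,d\mu(\zeta).$$
The function $f$ is Lipschitz, so the Cauchy–Schwarz inequality gives $|e(z)v|\le C|P(z)v|$. This is $|H|\le C$.

The scalar kernel $\mathcal K_0$ of $\mu$ similarly obeys $|\mathcal K_0(\zeta,z)|\le2|e(\zeta)e(z)|/|\zeta-z|$. From $\Pi P=P-eI$ and $\Pi(Pf)=0$,
$$\{P(z)-e(z)I\}f(z)=\int P(\zeta)\{f(z)-f(\zeta)\}\mathcal K_0(\zeta,z)\,d\mu(\zeta).$$
This gives $|R|\le C$.

The Bernstein–Szegő theorem states that $\|y\|=\|y/e\|_2$ for $y\in\mathcal P[0,q]$. Thus $\|R_{12}\|_2=\|P_{12}\|\asymp\sqrt{F_q}$. Next, $|R_{12}|\le C|H_{12}|$ pointwise. Indeed, if $|H_{12}|$ is below a small constant, then $|H_{22}^{-1}|\le C$ and $R_{12}=-R_{11}H_{12}H_{22}^{-1}$. Otherwise the bound follows from $|R|\le C$. Finally, $-\log\det(I-A)\ge\mathrm{tr}A$ for $0\le A\le I$ shows that the fitted $\mathrm{FGC}$ is at least $c|H_{12}|^2$. Integration gives $G_q\ge cF_q$.

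Now let $\Delta\to0$. For $0\le i\le q$, (A.1) gives $\|e_{q-i}/e-1\|_2=\|e_{q-i}-e\|\le C\Delta r^{-i}$. Together with (A.3), this gives $\|R-a\|_2\le C\Delta$. So $H\to h$ boundedly in $L^2$ and locally uniformly in the disc, and $S\to\Sigma$.

With $\tilde H=H_{11}+H_{12}S_{21}S_{11}^{-1}$, the fitted $\mathrm{FGC}$ is
$$\log\det(HSH^*)_{11}-\log\det S_{11}-2\log|\det\tilde H| .$$
It is nonnegative and converges in measure to that of $f$. Fatou's lemma gives $\liminf G_q\ge\mathrm{GC}(f)$.

The integrals of the first two terms converge. For the third, take $t<1$ such that $\det\tilde h$ has no zero on $|z|=t$. By subharmonicity,
$$\int\log|\det\tilde H(z)|\,d\lambda\ge\int\log|\det\tilde H(tz)|\,d\lambda\to\int\log|\det\tilde h(tz)|\,d\lambda .$$
Since $\det\tilde h$ is analytic across the circle and equals one at zero, we may let $t\uparrow1$. This gives $\limsup G_q\le\mathrm{GC}(f)$. Scheffé's lemma yields convergence in $L^1$. ∎

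### A.3 Proofs of Corollaries 3.3 and 3.4

If $\liminf\kappa_n\rho_{q_n}^2=0$, then $\Lambda\equiv0$ by (A.5) and $G_q\le F_q$.

Otherwise $F_{q_n}/\rho_{q_n}^2\to0$ for each $f\in\mathcal F_0$; for the plug-in measure this uses Theorem 3.2. The observation at the end of Section A.1 then forces $\Delta(g_n,q_n)\to0$. By (A.4) and Theorem 3.2, $F_{q_n}\to F$ and $G_{q_n}\to\mathrm{GC}$ on $\mathcal F$. Interchanging the two series in test spectrum (a) gives a member of $\mathcal F$ with positive causality. Hence $\kappa_n$ converges, which proves Corollary 3.3.

For a fixed filter, $\Delta(g,q)\to0$ is equivalent to $\alpha_j\to0$. The equivalence in Corollary 3.4(i) thus follows from (A.4) and the preceding argument with $\kappa_n=1$. Rakhmanov's theorem states that $\alpha_j\to0$ whenever the density of $\mu$ is positive almost everywhere.

In part (ii), $|g|^2=w\prod_{k=1}^{k_0}|z-\zeta_k|^{2\nu_k}$. Here $w$ is positive and analytic, the $\zeta_k$ are distinct points of the circle, and $\nu_k\ge1$. For such weights, Theorem 3 of Martínez-Finkelshtein, McLaughlin and Saff (2006) gives
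$$\alpha_j=j^{-1}\sum_{k=1}^{k_0}c_k\zeta_k^{-j}+O(j^{-2}),\qquad|c_k|=\nu_k .$$
The Vandermonde matrix of the $\zeta_k^{-1}$ is invertible. So the sum is bounded away from zero for at least one of any $k_0$ consecutive indices. Thus $\Delta\asymp q^{-1}$ and $\rho_q\to1$, and Theorems 3.1 and 3.2 apply. ∎

### A.4 Proof of Theorem 3.5

*Part (i).* Let $\mathsf p_k$ be the monic orthogonal polynomials of the image of $\mu$ under $x=\cos\lambda$. This image is supported in $[x_-,x_+]$, where $x_\pm=\cos(\omega\mp\delta)$. Szegő's relation (Szegő, 1975, Theorem 11.5) reads
$$\mathsf p_k(\cos\lambda)=\frac{z^{-k}(e_{2k}+\varphi_{2k})}{2^k(1-\alpha_{2k})e_{2k}(0)} .$$
By (2.2), $e_j(\pm1)/e_j(0)=\prod_{i=1}^j(1-(\pm1)^i\alpha_i)$. Hence $y_k=\mathsf p_{k+1}/\mathsf p_k$ satisfies
$$\pm y_k(\pm1)=\tfrac12(1-\alpha_{2k})(1\mp\alpha_{2k+1}).$$
Rakhmanov's theorem for a weight that is positive almost everywhere on an interval gives, for real $x$ outside it,
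$$y_k(x)\to\tfrac12\Big\{x-\tfrac12(x_-+x_+)\pm\sqrt{(x-x_-)(x-x_+)}\Big\}.$$
The sign is positive to the right of the interval and negative to the left. Evaluating at $\pm1$ gives $\pm y_k(\pm1)\to\frac12(1+\cos\delta)(1\mp\cos\omega)$. Therefore
$$\alpha_{2k}\to-\cos\delta,\qquad\alpha_{2k+1}\to\cos\omega. \tag{A.9}$$
Proposition 2.2 completes the proof of (i).

*Part (ii).* Put $\beta=f_{21}f_{11}^{-1}$. If $\beta$ is constant on $E$, then $\Pi(P^{[1]}f_{12})=\Pi(P^{[1]}f_{11})\beta^*=0$. So $F_q=0$ by (2.4).

Conversely, suppose $F_q\to0$. We first show that
$$\sup\big\{\|(I-\Pi_q)(x\beta)\|:\ x\in\mathcal P[1,q]^{1\times M},\ \|x\|=1\big\}\to0. \tag{A.10}$$
By (2.3), any $y\in\mathcal P[i,j]$ lies within $\varrho_{j-i,\,j-i+l}\|y\|$ of $\mathcal P[i-l,j-1]$. By (A.9), this factor decays geometrically in $l$, uniformly for large $j-i$. Approximate $\beta$ uniformly by a trigonometric polynomial of degree $n$, and apply this bound $n$ times. We find that for each $\varepsilon>0$ there is $N$ such that $x\beta$ lies within $\varepsilon$ of $\mathcal P[-N,q]$, for all large $q$ and all $x$ in (A.10).

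Let $\xi=x(L)Z_0^{(2)}$, where it suffices to consider $x$ with real coefficients. The projection of $\xi$ onto the whole process $Z^{(1)}$ is $(x\beta)(L)Z_0^{(1)}$. By the preceding paragraph, this is within $C\varepsilon$ of the projection of $\xi$ onto $Z_{-q}^{(1)},\dots,Z_N^{(1)}$.

For $0\le i\le N$, consider the innovation of $Z_i^{(1)}$ given $Z_{-q}^{(1)},\dots,Z_{i-1}^{(1)}$. Normalized as in Section 2, it has covariance between $K^{-1}I$ and $KI$. Its covariance with $\xi$ is $\langle\Pi_{q+i}(P^{[1]}f_{12}),z^ix\rangle$, with $P^{[1]}$ of order $q+i$. This is $O(\sqrt{F_{q+i}})$ by (2.4). Removing these $N+1$ innovations therefore changes the projection by $o(1)$, and leaves a combination of $Z_{-q}^{(1)},\dots,Z_{-1}^{(1)}$. Since $f_{11}\ge K^{-1}I$, (A.10) follows.

Let $\phi$ be an entry of $\beta$, acting by multiplication. By (A.10), $(I-\Pi_q)\phi\Pi_q\to0$ in norm. The reflection $y\mapsto z^{q+1}y(1/z)$ commutes with $\Pi_q$ and turns $\phi$ into $\bar\phi$. So $(I-\Pi_q)\bar\phi\Pi_q\to0$ as well. Hence the commutator of $\phi$ with $\Pi_q$ tends to zero.

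The projection onto $e_q$ is $z^{-1}\Pi_{q+1}z-\Pi_q$, so it also commutes with $\phi$ asymptotically. Along a subsequence of even $q$, we thus have $\|(\phi-c)e_q\|\to0$ for a constant $c$. By (2.2) and (A.9), $|\chi_j|\le C_j|e_q|$ on the circle for each fixed $j$. Therefore $\|(\phi-c)\chi_j\|\to0$.

Passing to the limit as in Proposition 2.2 gives $\phi(U^\top)=cI$, where $U$ is the periodic matrix with parameters $(-\cos\delta,\cos\omega)$. By (2.5), its spectrum is exactly $\{e^{-\mathrm i\lambda}:\lambda\in E\}$. Hence $\phi=c$ on $E$. ∎

### A.5 Proof of Theorem 3.6

Use $\mathsf p_k$ and $y_k$ from Section A.4. Interlacing of zeros gives $1/y_k(x)=\sum_ic_i/(x-t_i)$, with $c_i>0$, $\sum_ic_i=1$ and $t_i\in[x_-,x_+]$. Hence $y_k(\pm1)=\pm1-\cos\omega+O(\delta)$, uniformly in $k$ and in the filter. It follows that
$$\alpha_{2k}=-1+O(\delta),\qquad\alpha_{2k+1}=\cos\omega+O(\delta)$$
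uniformly. Extend the sequence to negative indices by these two limiting values. Since $\Phi_f$ is continuous on a compact set, $F_q$ converges uniformly to $\Phi_f(-1,\cos\omega)$ for even $q$, and to $\Phi_f(\cos\omega,-1)$ for odd $q$.

In the first case $x_0=-1$, so $W_0$ is uncorrelated with its past and the limit is zero.

In the second case $x_{-1}=x_1=-1$. The coordinates $(-1,0)$ decouple, and $U$ acts on them as a rotation by $\omega$. With $f$ evaluated at $\omega$, both $W_{-1}$ and $W_0$ have covariance $\mathrm{Re}f$, and $EW_0W_{-1}^\top=-\mathrm{Im}f$. The prediction error is
$$\mathrm{Re}f+\mathrm{Im}f\,(\mathrm{Re}f)^{-1}\,\mathrm{Im}f=\mathcal N(f).$$
Applying this also to $f_{11}$ gives the odd limit. Time reversal replaces $f$ by $\bar f$, which leaves $\mathcal N$ unchanged.

For $m=M=1$, we have $\mathcal N(f)=(\det f/\det\mathrm{Re}f)\,\mathrm{Re}f$. The limit in either direction is then $\log(\det\mathrm{Re}f/\det f)$, which is (3.1). ∎

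### A.6 Proofs of Theorem 3.7 and Corollary 3.8

Put $N=Tb_T$, and drop the subscript $T$. Let $\hat{\boldsymbol\Gamma}$ be the weighted second-moment matrix of $(X_t^\top,\dots,X_{t-n}^\top)^\top$. Let $\boldsymbol\Gamma$ be the corresponding block Toeplitz matrix of $f$.

If $\ell+q\le n$, the polynomials $g\chi_j$, $-q\le j\le0$, have degree at most $n$ and orthonormal coefficient vectors. The sample and population covariances of $(W_{-q},\dots,W_0)$ are therefore compressions of $\hat{\boldsymbol\Gamma}$ and $\boldsymbol\Gamma$ to the same subspace. By Lemma B.2, the supremum in the theorem is at most $C|\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma|$ once this norm is small. It remains to bound the norm.

By Assumption 3.2(i) and Schur's test, the matrix mapping the innovations to $(X_t,\dots,X_{t-n})$ is bounded. For $|t/T-u|\le b_T$, it differs from its stationary counterpart by $O(b_T)$ in operator norm. Hence $|E\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma|\le Cb_T$. This bias is zero for stationary processes.

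The covariance operator of the observations is also bounded. So a quadratic form with matrix $B$ has variance at most $C\,\mathrm{tr}(BB^*)$.

The $(i,j)$ block of $\hat{\boldsymbol\Gamma}$ is $\sum_sk_{s+i}X_sX_{s+i-j}^\top$. Replace $k_{s+i}$ by $k_s$ to obtain a block Toeplitz matrix $\tilde{\boldsymbol\Gamma}$. The replacement changes $O(N)$ weights, each by $O(n/N^2)$. The centred difference therefore has Frobenius norm $O_P(n^2/N^{3/2})$. This is $O_P(\sqrt{n/N})$, because $n\le N^{2/3}$.

The norm of $\tilde{\boldsymbol\Gamma}-E\tilde{\boldsymbol\Gamma}$ is at most the supremum of its symbol, a trigonometric polynomial of degree $n$. By Bernstein's inequality for trigonometric polynomials, it suffices to control the symbol at $O(n)$ points. At each point, every entry is a centred Gaussian quadratic form with $\mathrm{tr}(BB^*)\le Cn/N$ and $|B|\le Cn/N$. By the Hanson–Wright inequality, it exceeds $C(\sqrt{ny/N}+ny/N)$ in modulus with probability at most $Ce^{-y}$. A union bound gives $O_P(\sqrt{n\log n/N})$.

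In the stationary case these estimates use only $K^{-1}I\le f\le KI$, so they are uniform over $\mathcal F$. This proves Theorem 3.7.

For the corollary, choose $f\in\mathcal F_0$ with $\sqrt{F_q}\ge c/q$, using Corollary 3.4(ii). The estimation error is $O_P(\sqrt{q\log q/N})=o_P(1/q)$. The critical value for $\sqrt{\hat F_q}$ is $O(\sqrt{q/N})=o(1/q)$. Thus the test rejects with probability tending to one. ∎

## Appendix B Auxiliary Lemmas

**Lemma B.1.** *For $m$-tuples $Y$ of vectors in a Hilbert space, with Gram matrix $YY^*$, the map $Y\mapsto\{\log\det(I+YY^*)\}^{1/2}$ is 1-Lipschitz in the Hilbert–Schmidt norm.*

*Proof.* The value is the Euclidean norm of the vector with entries $\sqrt{\log(1+s_i^2)}$, where $s_i$ are the singular values of $Y$. The scalar function is 1-Lipschitz, because $\log(1+s^2)\ge s^2/(1+s^2)$. The vector of singular values is 1-Lipschitz from the Hilbert–Schmidt norm to the Euclidean norm (Mirsky, 1960). ∎

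**Lemma B.2.** *Let $\mathcal C$ and $\mathcal C'$ be two covariance matrices for $(W_{-q},\dots,W_0)$, with $K^{-1}I\le\mathcal C\le KI$ and $|\mathcal C-\mathcal C'|\le1/(2K)$. The square roots of the corresponding causality measures at time zero differ by at most $C|\mathcal C-\mathcal C'|$, where $C$ depends only on $K$ and $p$.*

*Proof.* Regard $D$ as a matrix of regression coefficients with $m$ rows. As in (2.4), the measure is $\log\det(I+YY^*)$ with $Y=S_{11}^{-1/2}D\,\mathcal C^{1/2}$. Inversion and the square root are Lipschitz in operator norm on matrices with spectrum in $[1/(2K),2K]$, with constants independent of the dimension. So $D$, $S_{11}$ and $Y$ are Lipschitz in $\mathcal C$. Since $Y$ has $m$ rows, Lemma B.1 applies. ∎

**Lemma B.3.** *Let $x_n,y_n$ be finite or infinite real sequences, indexed from zero, with $|x_n|\le1$ and $|y_n-x_n|\le2\sum_{i<n}x_i^2$. Then*
$$\sup_nr^n|y_n|\ge\frac{1-r}{8}\max_nr^n|x_n| .$$

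*Proof.* Put $\eta=(1-r)/4$. Let $n_0$ be the first index with $|x_{n_0}|>\eta$, or $\infty$ if there is none. Let $n$ maximize $r^i|x_i|$ over $i\le n_0$. For $i>n_0$ we have $r^i|x_i|\le r^{n_0}|x_{n_0}|/\eta$. Hence $r^n|x_n|\ge\eta\max_ir^i|x_i|$.

For $i<n$, both $|x_i|\le\eta$ and $|x_i|\le r^{n-i}|x_n|$ hold. Therefore
$$2\sum_{i<n}x_i^2\le\frac{2\eta r}{1-r}|x_n|\le\frac{|x_n|}2,$$
and so $|y_n|\ge|x_n|/2$. ∎
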